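# Recovering Bounded-Degree Diffusion Networks from Selectively Recorded Cascades: Identifiability, Sample Complexity & a Soft-thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascades often enter a data set because they were large, fast or conspicuous, and the rule that admitted them is seldom known. Does such a sample still determine the network? How much does the selection cost? Can it be overcome efficiently?

We study these questions for continuous-time diffusion on $N$-node networks of bounded degree $d$, with rates bounded above and below. Each cascade is kept with a probability that is an arbitrary unknown function of who infected whom and of the infection times rounded to known time bins. A fraction at least $p$ of all cascades is kept. Call an edge *active* if it transmits promptly, within one bin, in a fraction $q$ of the kept cascades.

For exponential delays, $O(q^{-1}\log^3(e/pq)\log N)$ kept cascades suffice to find the endpoints of every active edge, with no false pair. For edges without a reverse edge, under rules that ignore who infected whom, the exponent drops from 3 to 1 and the direction is also found. In that case the delays may have unknown smooth hazards that are positive at zero. Both exponents are optimal. These tests take time $N^{O(d)}$ per cascade. A soft-thresholding algorithm takes $O(N^3)$ per cascade and needs a larger polynomial in $1/q$ and $\log(e/p)$. We also show that maximum likelihood is inconsistent under selection, and that no method works for rules that see exact times.

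## 1. Introduction

The network inference problem asks for the edges of a hidden network, given the times at which contagions reached its nodes. Daneshmand et al. (2014) observed that the answer depends on how cascades are sampled. They proved that $\ell_1$-regularized maximum likelihood succeeds with $O(d^3\log N)$ cascades when the sampling process satisfies an incoherence condition. Their sampling process chooses where a cascade starts, and every cascade is then recorded.

In practice, cascades are also sampled by how they end. A story is tracked once it is popular, and an outbreak is investigated once it is large. The meme experiments of Gomez-Rodriguez et al. (2010), for example, use the largest cascades in their corpus. Selection of this kind can transform the apparent shape of a diffusion (Golub & Jackson, 2010). It also makes unrelated nodes dependent, and it multiplies the likelihood by an unknown function of the whole cascade.

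**Overview of results.** We show that the structure survives this distortion. The selection rule may be any function of the sources, the transmission forest and the binned infection times. This includes rules based on size, depth, daily growth or the participation of particular nodes. The rule is never estimated, and no incoherence condition is needed.

For constant degree and regularity bounds, a small retention probability $p\le q$, and failure probability $1/N$, we determine how many recorded cascades are needed to find the active edges (Theorems 3 and 4; the lower bounds take $N\ge\log(1/p)$).

| Edges | Delays | Rule may use | Recorded cascades |
|---|---|---|---|
| one-way, with direction | unknown regular hazards | binned times | $\Theta(q^{-1}\log(1/p)\log N)$ |
| all, without direction | exponential | binned times and forest | $\Theta(q^{-1}\log^3(1/p)\log N)$ |

The proof has two steps. First, an edge between $u$ and $v$ creates a jump or a corner in the density of $t_v-t_u$ at zero. Once the other neighbors of $v$ are accounted for, selection can neither create nor cancel this feature. Second, selection can blur the feature by forcing infections close together, but only down to gaps of order $1/\log(1/p)$. The generic change-of-measure bound would allow gaps of order $p$.

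**Related work.** Sample complexity bounds for network inference are also given by Netrapalli & Sanghavi (2012), Abrahao et al. (2013) and Pouget-Abadie & Horel (2015). Lokhov (2016) and Hoffmann & Caramanis (2019) treat missing or noisy times within a cascade. In these works, recording a cascade does not depend on its outcome. We know of no earlier recovery guarantee when it does, through an unknown rule.

Truncated statistics gives estimators for Gaussians when the truncation set is known (Daskalakis et al., 2018) or has low complexity (Kontonis et al., 2019). Our rules have unrestricted complexity but limited time resolution.

Several of our ingredients have precedents.

- Conditioning on coarse outcomes and using fine timing underlies case series designs (Farrington, 1995) and jitter tests for spike trains (Amarasingham et al., 2012).
- Conforti & Léonard (2017) characterize the quantities of a Markov jump process that survive conditioning on its endpoints. Our jumps and corners are quantities of this kind.
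- Testing a density for a jump follows McCrary (2008), and our integration by parts is that of score matching (Hyvärinen, 2005).
- Our search over candidate neighborhoods is in the style of Bresler et al. (2013).

## 2. Continuous-Time Diffusion Model with Selection

### 2.1 Cascade generative process

We use the model of Gomez-Rodriguez et al. (2011) on a directed graph with node set $V$, where $|V|=N\ge3$. Each edge $e=u\to v$ has a hazard function $\varphi_e$ and an independent, possibly infinite, delay $\tau_e$ with
$$\mathbb P(\tau_e>t)=\exp\Big(-\int_0^t\varphi_e\Big).$$
We put $\varphi_{uv}=0$ for non-edges. In the *exponential model*, $\varphi_{uv}$ is a constant $\alpha_{uv}$. Node $v$ may also be infected from outside the network, at a constant rate $\mu_v\ge0$.

A source set is drawn from an arbitrary distribution, independently of the delays, and infected at time 0. Any other node $v$ is infected by the first transmission that reaches it. We write $t_v$ for its infection time and $\iota(v)$ for its infector, which is a node or the outside. If $v$ is not infected by time $T<\infty$, then $t_v=\infty$. We call $\iota$ the *forest*.

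Two nodes are *adjacent* if an edge joins them in either direction, and $\mathcal N(v)$ is the set of nodes adjacent to $v$. An edge is *one-way* if its reverse is absent.

### 2.2 Selection process

Known checkpoints $0=T_0<\dots<T_J=T$ define *bins* $(T_{j-1},T_j]$. A single bin is allowed. The *profile* $b$ of a cascade lists its sources and the bin of every other infected node. Sources belong to no bin.

A cascade is recorded with probability $w(b,\iota)\in[0,1]$. The rule $w$ is *forest-blind* if it depends only on $b$. Recorded cascades have the law
$$d\mathbb Q=w\,d\mathbb P\big/\mathbb E_{\mathbb P}w .$$
Expectations without a subscript are under $\mathbb Q$. The letters $c$ and $C$ denote positive absolute constants.

### 2.3 Likelihood of a recorded cascade

Fix the sources, and let $I$ be the set of other infected nodes. Put $\bar t=\min(t,T)$. Under $\mathbb P$, the joint density of the times and the forest is
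$$f(\mathbf t,\iota)=e^{-H}\prod_{v\in I}\varphi_{\iota(v)v}(t_v-t_{\iota(v)})\,\mathbf 1\{t_{\iota(v)}<t_v\},\qquad H=\sum_v\mu_v\bar t_v+\sum_{u,v}\int_0^{(\bar t_v-\bar t_u)_+}\varphi_{uv}. \tag{1}$$
The factor for $v$ is $\mu_v$ if $v$ is infected from outside. Under $\mathbb Q$, the density is proportional to $w(b,\iota)f(\mathbf t,\iota)$.

## 3. Network Inference Problem

We observe the exact infection times in $n$ independent cascades drawn from $\mathbb Q$. We see neither the forests nor the discarded cascades. We know the bins and the bounds $a,d,p,q$ of Section 5. We do not know the rule, the hazards, the outside rates or the source distribution.

An estimator returns unordered *pairs*, each claimed to be adjacent, and *arrows*, each claimed to be a directed edge. Every claim must be true, and every edge that the recorded cascades use often enough should be found.

## 4. Consistency

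*Can selection simply be ignored?* It cannot, even with three nodes. Let the source $s$ have exponential edges of rate $r$ to $u$ and $v$. Take $T=1$, and record the cascades that reach both nodes. The times $t_u,t_v$ are then independent and identically distributed. The population negative log-likelihood for node $v$ is
$$-\tfrac12\log\alpha_{sv}-\tfrac12\log(\alpha_{sv}+\alpha_{uv})+\alpha_{sv}\,\mathbb E\min(t_u,t_v)+(\alpha_{sv}+\alpha_{uv})\,\mathbb E(t_v-t_u)_+ .$$
As $r\to0$, the two expectations tend to $1/3$ and $1/6$, and the minimizer tends to $\alpha_{sv}=\alpha_{uv}=3/2$. The false edge looks as strong as the true one. An $\ell_1$ penalty that vanishes with $n$ has the same limit.

Some losses cannot be repaired by any estimator (proved in Appendix A).

**Proposition 1.** *In each case below, two networks, each with a rule that retains a constant fraction of cascades, give the same law of recorded times.*

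1. *The delays are exponential, the rules may use exact times, and $u,v$ are adjacent in only one network.*
2. *Both rules are the same size threshold, the hazards are smooth but unknown, and $u,v$ are joined in both directions in one network and non-adjacent in the other.*
3. *The delays are exponential, both rules are the same forest-blind rule, and $u\to v$ is one-way in one network and has a reverse edge in the other. Its rate differs between the two.*

These cases explain the form of our results. We limit the time resolution of the rule, assume exponential delays for two-way edges, and do not estimate rates.

## 5. Recovery Conditions

*Which selected samples still reveal an edge?* We place two conditions on the model and one on the edge.

**Condition 1 (Regularity).** Each edge $e$ has a number $\omega_e$ such that $0<\varphi_e\le\omega_e$, $\log\varphi_e$ is $\omega_e$-Lipschitz, and $\varphi_e(0)\ge a$, where $a\in(0,1]$. For every node,
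$$\mu_v+\sum_{e\ni v}\omega_e\le1\qquad\text{and}\qquad|\mathcal N(v)|\le d,$$
where the sum includes incoming and outgoing edges. Every bin has length at least 1.

**Condition 2 (Retention).** $\mathbb E_{\mathbb P}w\ge p>0$.

**Condition 3 (Activity).** For $q\in(0,1]$, the edge $u\to v$ is *$q$-active* if
$$\mathbb Q\big(\iota(v)=u,\ t_v-t_u\le1,\ t_u\text{ and }t_v\text{ lie in the same bin}\big)\ge q .$$

**Remarks for Condition 1.** The constants 1 only fix the unit of time. No node has more than $1/a$ neighbors, so we assume $1\le d\le1/a$. For exponential rates of comparable size and sufficiently long bins, $a$ is of order $1/d$. The condition allows power-law hazards $\alpha/(1+t)$, decaying infectiousness, and edges that may fail to transmit. It excludes hazards that vanish at zero, such as the Rayleigh hazard.

**Remarks for Condition 3.** For rules that favor popular cascades, activity follows from the edge being reached (proved in Appendix B).

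**Proposition 2.** *Assume Condition 1. Suppose that $w$ is forest-blind and never decreases when, for the same sources, infection times are made earlier. Then each edge $u\to v$ satisfies the inequality in Condition 3 with*
$$q=\frac{a^2}{9}\,\mathbb Q\big(t_u<t_v,\ [t_u,t_u+1]\text{ lies in a bin}\big).$$

## 6. Sample Complexity

*What does an unknown rule cost?* Put
$$K=\frac1a+\log\frac1{pq}.$$

**Theorem 3.** *Assume Conditions 1 and 2. There is an estimator, running in time $O(nN^{2d+3})$, for which each of the following holds with probability at least $1-\delta$.*

1. *Suppose $n\ge C\,\dfrac{dK}{a^2q}\log\dfrac N\delta$. Then every reported arrow is an edge. If the rule is forest-blind, every $q$-active one-way edge is reported as an arrow.*
2. *Suppose the model is exponential and $n\ge C\,\dfrac{dK^3}{a^2q}\log\dfrac N\delta$. Then every reported pair is adjacent, and the endpoints of every $q$-active edge are reported as a pair.*

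Neither power of $K$ can be lowered (proved in Appendix F).

**Theorem 4.** *There is an absolute constant $p_0>0$ with the following property. Let $p\le p_0$, $q\le1/4$, $\delta\le1/8$ and $N\ge\log(1/p)$. Consider exponential models with one bin and forest-blind rules that satisfy Conditions 1 and 2 with $d=4$ and $a=1/10$. Suppose that an estimator, with probability at least $1-\delta$, reports only adjacent pairs and reports the endpoints of every $q$-active edge.*

1. *If it does so for all such models whose edges are one-way, then $n\ge c\,q^{-1}\log(1/p)\log(1/\delta)$.*
2. *If it does so for all such models with symmetric rates, then $n\ge c\,q^{-1}\log^3(1/p)\log(1/\delta)$.*

**Remarks.** Consider an undirected exponential network from which only cascades above some size are kept. Suppose that $\mathbb Q(0<\min(t_u,t_v)\le T-1)\ge q_0$ for every adjacent pair. By Proposition 2, one direction of each pair is $(a^2q_0/18)$-active, so Theorem 3 recovers the whole graph. For constant $a$ and $q_0$, this takes $O(\log^4N)$ recorded cascades, even if only one cascade in $N^{100}$ is kept. We have not optimized the dependence on $a$ and $d$.

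### 6.1 Outline of Analysis

Fix $b$, $\iota$ and all times except that of a node $v\in I$. Equation (1) and Condition 1 give two facts about $f$ as a function of $t_v$ in its bin.

**(F1)** If $f$ is not identically zero, it is positive exactly when $t_v$ is later than the time of its infector and earlier than the times of the nodes it infects. On this interval, $\log f$ is 2-Lipschitz.

**(F2)** In the exponential model, the derivative of $\log f$ on this interval is
$$\theta=c_v-\sum_z\beta_z\mathbf 1\{t_z<t_v\},\qquad \beta_z=\alpha_{zv}+\alpha_{vz},\quad c_v=\sum_z\alpha_{vz}-\mu_v .$$
It does not depend on $\iota$. Moreover $|\theta|$, $|c_v|$ and $\sum_z\beta_z$ are at most 1.

**The statistics.** Fix an ordered pair $(u,v)$ and a bandwidth $h$, and put $x=t_v-t_u$. Let $\psi(x)=\sin(\pi x/h)$ for $|x|\le h$, and let $\psi=0$ otherwise or if either node is uninfected.

For $W\subseteq V\setminus\{u,v\}$, let $\chi_W$ be the indicator that $[t_u-2h,t_u+2h]$ lies in a bin and contains no $t_z$ with $z\in W$. It does not involve $t_v$. Define
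$$P=\mathbb E\,\chi_W|\psi(x)|,\qquad A=\mathbb E\,\chi_W\psi(x),\qquad A_z=\mathbb E\,\chi_W\psi(x)\mathbf 1\{t_z<t_u\},\qquad M=\mathbb E\,\chi_W\psi'(x),$$
where $z\notin\{u,v\}$, and put
$$A^*=\max\big(|A|,\max_z|A_z|\big),\qquad Z=|M|+2A^* .$$
We write $P(W)$, and so on, when the set matters. Hats denote the same quantities computed from sample means. The statistics $A$ and $A_z$ detect jumps, and $M$ detects corners.

Call $W$ *shielding* if it contains $\mathcal N'=\mathcal N(v)\setminus\{u\}$. For such sets the statistics separate edges from non-edges, however rare the recorded cascades are (Appendix C).

**Lemma 5.** *Let $W$ be shielding and $h\le a/1000$.*

*(a) $\mathbb Q(\chi_W=1,|x|\le h)\le2P$.*

*(b) If $u\to v$ is not an edge, then $A\le2hP$. If $u,v$ are non-adjacent, then $A^*\le2hP$.*

*(c) If $u\to v$ is one-way and $w$ is forest-blind, then $A\ge aP/4$.*

*(d) In the exponential model, $|M-\beta_uP/2|\le2A^*$. Hence $Z\ge aP/2$ if $u,v$ are adjacent, and $Z\le8hP$ otherwise.*

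It remains to show that $P$ is not too small. The danger is that selection places some $t_z$ so close to $t_u$ that $\chi_W$ almost always vanishes.

Partition each bin into *cells* with lengths in $[1/16,1/4]$. Fix a set of nodes $Y\ni u$. When $t_u$ lies in a cell, consider the forest restricted to the nodes infected in that cell. Let $\mathcal C$ be the union of its components that meet $Y$, and put $m=|\mathcal C|$. When $t_u$ lies in no cell, put $m=0$.

The times of $\mathcal C$ cut the cell into $m+1$ *spacings*. Let $\mathcal G$ be the $\sigma$-field generated by the sources, the cell of every node in $I$, the forest, the times outside $\mathcal C$, and the order of the times in $\mathcal C$. The next lemma says that short spacings require a large cluster, and that a large cluster is exponentially expensive to select (Appendix D).

**Lemma 6.** *(a) For all $j>0$, $\mathbb Q(m\ge j)\le p^{-1}e^{|Y|-j/2}$.*

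*(b) Let $y_1,\dots,y_k$ be distinct spacings whose positions are $\mathcal G$-measurable, with $k\le\min(3,m)$. For all $g_1,\dots,g_k>0$,*
$$\mathbb Q(y_1\le g_1,\dots,y_k\le g_k\mid\mathcal G)\le4\prod_{i=1}^k(96\,m\,g_i).$$

This gives the required lower bound (Appendix E).

**Lemma 7.** *If $u\to v$ is $q$-active, $|W|\le2d$ and $h\le10^{-5}/K$, then $P(W)\ge P_0:=qh/200$.*

**Proof of Theorem 3.** Take $h=10^{-5}/K$, so that $h\le10^{-5}a$. Let $U$ and $U'$ range over subsets of $V\setminus\{u,v\}$ of size at most $d$. Report the arrow $u\to v$ if for every $U$ there is a $U'$ such that $W=U\cup U'$ satisfies
$$\hat A(W)\ge\frac a{16}\big(\hat P(W)+P_0\big). \tag{2}$$
Report the pair $\{u,v\}$ if the same test succeeds with $\hat Z$ in place of $\hat A$, for at least one ordering of the pair.

Fix a shielding $W$ and put $R=a(P+P_0)$. The summands of $\hat P,\hat A,\hat A_z$ are bounded by $B=1$, and those of $\hat M$ by $B=\pi/h$. By Lemma 5(a), their second moments are at most $2B^2P$. Bernstein's inequality shows that each sample mean errs by more than $R/100$ with probability at most
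$$2\exp(-c\,n\,a^2P_0/B^2).$$
Over all ordered pairs and all shielding sets of size at most $2d$, there are $O(N^{2d+3})$ such means. The sample size in part 1 therefore controls all means with $B=1$, with probability at least $1-\delta$. The sample size in part 2 also controls $\hat M$. On this event, the right side of (2) lies between $0.06R$ and $0.07R$.

*No false reports.* Take $U=\mathcal N'$, so that every $U\cup U'$ is shielding. If $u\to v$ is not an edge, Lemma 5(b) gives $\hat A\le0.02R$. If the model is exponential and $u,v$ are non-adjacent, Lemma 5(d) gives $\hat Z\le0.04R$. The respective test fails.

*No missed edges.* Let $u\to v$ be $q$-active. Given $U$, take $U'=\mathcal N'$. Lemma 7 gives $aP\ge R/2$. Lemma 5(c) then gives $\hat A\ge0.11R$ in the setting of part 1, and Lemma 5(d) gives $\hat Z\ge0.22R$ in the setting of part 2. The respective test succeeds. ∎

## 7. Efficient Soft-thresholding Algorithm

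*Can we avoid searching over neighborhoods?* We can, by estimating the contribution of each third node to the corner statistic and subtracting it. Adding up $N$ noisy corrections would drown the signal. However, only neighbors of $v$ contribute appreciably, so soft-thresholding removes the others.

For a sufficiently small absolute constant $c_0\le10^{-5}$, set
$$h=\frac{c_0\,aq}{dK^2},\qquad g=\frac h{dK},\qquad\eta=\frac{aqh}{400},\qquad\lambda=\frac\eta{50d}.$$
Let $\kappa_z=(1-|t_v-t_z|/g)_+$, with $\kappa_z=0$ if either node is uninfected. Write $\partial$ for differentiation in $t_v$, and define
$$M_z=\mathbb E\,\chi_\emptyset\,\partial\big(\psi(x)\kappa_z\big).$$

**Algorithm 1.** For each ordered pair $(u,v)$, using $W=\emptyset$:

1. Compute $\hat A$, $\hat M$, and $\hat A_z,\hat M_z$ for all $z\notin\{u,v\}$.
2. Put $\tilde M=\hat M-\sum_z\operatorname{sign}(\hat M_z)\,(|\hat M_z|-\lambda)_+$.
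3. Report the arrow $u\to v$ if $\hat A\ge\eta/4$.
4. Report the pair $\{u,v\}$ if $|\tilde M|+2\hat A^*\ge\eta/2$.

**Theorem 8.** *Assume Conditions 1 and 2, and let $n\ge C\,d^4K^7(aq)^{-5}\log(N/\delta)$. Algorithm 1 runs in time $O(nN^3)$. With probability at least $1-\delta$, its arrows satisfy the conclusions of Theorem 3(1). In the exponential model, its pairs also satisfy those of Theorem 3(2).*

The proof is in Appendix G. Step 3 uses only $t_u$ and $t_v$, so its guarantee holds even when all other nodes are unobserved.

## 8. Conclusions

Under our regularity conditions, an unknown selection rule with limited time resolution does not hide the active edges of a bounded-degree exponential network. Its cost is $\log^3(1/p)$ in general. The cost falls to $\log(1/p)$ for one-way edges under forest-blind rules, where the delay laws may also be unknown.

Our results are theoretical, and the constants are not tuned for practice. It remains open whether the exponent 3 can be attained in time polynomial in both $N$ and $d$. It would also be useful to treat hazards that vanish at zero, and bins that are not known in advance.

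## References

- Abrahao, B., Chierichetti, F., Kleinberg, R., and Panconesi, A. Trace complexity of network inference. *KDD*, 2013.
- Amarasingham, A., Harrison, M., Hatsopoulos, N., and Geman, S. Conditional modeling and the jitter method of spike resampling. *J. Neurophysiology*, 2012.
- Bresler, G., Mossel, E., and Sly, A. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Computing*, 2013.
- Conforti, G. and Léonard, C. Reciprocal classes of random walks on graphs. *Stochastic Processes and their Applications*, 2017.
- Daneshmand, H., Gomez-Rodriguez, M., Song, L., and Schölkopf, B. Estimating diffusion network structures: recovery conditions, sample complexity & soft-thresholding algorithm. *ICML*, 2014.
- Daskalakis, C., Gouleakis, T., Tzamos, C., and Zampetakis, M. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.
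- Farrington, C. P. Relative incidence estimation from case series for vaccine safety evaluation. *Biometrics*, 1995.
- Golub, B. and Jackson, M. Using selection bias to explain the observed structure of Internet diffusions. *PNAS*, 2010.
- Gomez-Rodriguez, M., Leskovec, J., and Krause, A. Inferring networks of diffusion and influence. *KDD*, 2010.
- Gomez-Rodriguez, M., Balduzzi, D., and Schölkopf, B. Uncovering the temporal dynamics of diffusion networks. *ICML*, 2011.
- Hoffmann, J. and Caramanis, C. Learning graphs from noisy epidemic cascades. arXiv:1903.02650, 2019.
- Hyvärinen, A. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
- Kontonis, V., Tzamos, C., and Zampetakis, M. Efficient truncated statistics with unknown truncation. *FOCS*, 2019.
- Lokhov, A. Reconstructing parameters of spreading models from partial observations. *NIPS*, 2016.
- McCrary, J. Manipulation of the running variable in the regression discontinuity design: a density test. *J. Econometrics*, 2008.
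- Netrapalli, P. and Sanghavi, S. Learning the graph of epidemic cascades. *SIGMETRICS*, 2012.
- Pouget-Abadie, J. and Horel, T. Inferring graphs from cascades: a sparse recovery framework. *ICML*, 2015.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A. Proof of Proposition 1

Take the single bin $(0,1]$, the source $s$, no outside infections, and $r=1/10$. Put $x=t_v-t_u$. The *star* has edges $s\to u$ and $s\to v$ of rate $r$. Its complete cascades, those infecting both nodes, have density $r^2e^{-r(t_u+t_v)}$.

1. Adding edges of rate $r$ in both directions between $u$ and $v$ multiplies this density by $2e^{-r|x|}$. Record exactly the complete cascades of the larger network. Record each complete cascade of the star with probability $e^{-r|x|}$.

2. Add instead edges in both directions with survival function $S(\tau)=2-e^{r\tau}$ on $[0,1]$, and with hazard $\varphi=-S'/S$ held constant after time 1. This multiplies the density by $(r+\varphi(|x|))S(|x|)/r=2$. Record exactly the complete cascades in both networks.

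3. Add a node $z$, and record exactly when the infected set is $\{s,u,v\}$. In units of $r$, the two networks have rates
$$(\alpha_{su},\alpha_{sv},\alpha_{uv},\alpha_{vu},\alpha_{uz},\alpha_{vz})=(1,2,2,0,0,3)\quad\text{and}\quad(1,\tfrac13,1,1,1,\tfrac13).$$
Summing (1) over forests, both densities are proportional to $(1+\mathbf 1\{x>0\})e^{-r|x|}$.

All these networks satisfy Condition 1 with $a=1/30$. ∎

## B. Proof of Proposition 2

Let $D$ be the event in the statement. It is determined by the randomness other than $\tau_{uv}$. Given that randomness, $w$ is non-increasing in $\tau_{uv}$. Hence
$$\mathbb Q(D,\ \tau_{uv}\le1)\ge\mathbb P(\tau_{uv}\le1)\,\mathbb Q(D)\ge\tfrac a3\,\mathbb Q(D),$$
where we used $\varphi_{uv}(\tau)\ge ae^{-\tau}$.

So with at least this probability, $0<t_v-t_u\le1$ and the two times share a bin. Given any such vector of times, (1) and forest-blindness show that $\iota(v)=u$ with probability $\varphi_{uv}(t_v-t_u)$ divided by the total hazard of $v$ at time $t_v$. This ratio is at least $a/e$, and $a^2/(3e)\ge a^2/9$. ∎

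## C. Proof of Lemma 5

Condition on $b$ and on all times except $t_v$. We may assume that $\chi_W=1$ and that $v$ is in the bin of $u$, since otherwise all integrands vanish. Let $\rho$ be the conditional density of $x$. It is proportional to $\sum_\iota w(b,\iota)f(\mathbf t,\iota)$.

Since $W$ is shielding, (F1) shows that the support of a term can begin or end inside $(-h,h)$ only at 0. It begins there only if $\iota(v)=u$, and ends there only if $\iota(u)=v$. The conditional contributions to $P$ and $A$ are
$$\int_0^h\psi(x)\big(\rho(x)+\rho(-x)\big)dx\qquad\text{and}\qquad\int_0^h\psi(x)\big(\rho(x)-\rho(-x)\big)dx .$$
The indicator in $A_z$ is fixed by the conditioning. Below, $0<x<h$.

(a) On each of $(-h,0)$ and $(0,h)$, the density either vanishes or varies by a factor of at most $e^{2h}$. The mean of $|\psi|$ on each interval is $2/\pi$, and $\frac\pi2e^{2h}\le2$.

(b) If $u\to v$ is not an edge, every term that is positive at $x$ is positive at $-x$. Thus $\rho(x)\le e^{4h}\rho(-x)$, which gives
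$$\rho(x)-\rho(-x)\le\tanh(2h)\big(\rho(x)+\rho(-x)\big).$$
If $v\to u$ is not an edge, the same holds with $x$ and $-x$ exchanged. Now use $\tanh(2h)\le2h$.

(c) Let $\rho_0$ be the sum of the terms with $\iota(v)\ne u$. Every term that is positive at $-x$ is of this kind, and it remains positive at $x$. So $\rho_0(x)\ge e^{-4h}\rho(-x)$.

Because $w$ is forest-blind, the sum over forests factors over the nodes. The total hazard of $v$ is at most 1, so the terms with $\iota(v)=u$ contribute at least $\varphi_{uv}(x)\rho_0(x)$. Therefore
$$\rho(x)\ge(1+ae^{-h})e^{-4h}\rho(-x)\ge(1+0.9a)\rho(-x).$$
The claim follows because $0.9a/(2+0.9a)\ge a/4$.

(d) By (F2), $\rho'=\theta\rho$ on both intervals. Since $\psi$ vanishes at $-h$, $0$ and $h$, integration by parts gives $M=-\mathbb E\chi_W\psi\theta$. For $z\in\mathcal N'$, the events $t_z<t_v$ and $t_z<t_u$ agree wherever $\chi_W\psi\ne0$. Also $\psi\mathbf 1\{x>0\}=(|\psi|+\psi)/2$. Hence
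$$-\mathbb E\chi_W\psi\theta=\tfrac12\beta_u(P+A)-c_vA+\sum_{z\in\mathcal N'}\beta_zA_z . \tag{3}$$
The coefficients of $A$ and the $A_z$ have total absolute value at most 2, which proves the first claim. The others follow from $\beta_u\ge a$ for adjacent nodes, and from $\beta_u=0$ and (b) for non-adjacent nodes. ∎

## D. Proof of Lemma 6

(a) Call an edge *short* if its delay is at most $1/4$. Under $\mathbb P$, edges are short independently, with probabilities at most $\omega_e/4$. Every node of $\mathcal C$ is joined to $Y$ by short edges, ignoring directions.

Explore the nodes so joined, one at a time, starting from $Y$. Let $\xi_i$ be the number of new nodes found at step $i$, and put $\xi_i=0$ once the exploration has ended. Then
$$\mathbb E_{\mathbb P}[e^{\xi_i}\mid\text{past}]\le e^{(e-1)/4}\le e^{1/2}.$$
For an integer $j$, the event $m\ge j$ forces $|Y|+\xi_1+\dots+\xi_j\ge j$. Markov's inequality gives $\mathbb P(m\ge j)\le e^{|Y|-j/2}$. Rounding up extends this to real $j$. Finally, $\mathbb Q\le\mathbb P/p$.

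(b) The weight $w$ is $\mathcal G$-measurable, so the conditional density of the times of $\mathcal C$ is proportional to (1). A forest edge with both ends in $\mathcal C$ is respected because their order is fixed. A forest edge with one end in $\mathcal C$ has its other end outside the cell, so it is also respected. The density is therefore positive on the whole simplex of spacings, and its logarithm is 2-Lipschitz in each of the $m$ times.

Let $\ell$ be the length of the cell and put $|y|=y_1+\dots+y_k$. Write the remaining spacings as $(\ell-|y|)\sigma$, where $\sigma$ lies in the unit simplex of dimension $m-k$. Given $\mathcal G$ and $\sigma$, the density of $y$ is proportional to
$$f\cdot(1-|y|/\ell)^{m-k}.$$

Let $y$ lie in the cube $[0,\ell/(6m)]^k$, so that $|y|\le\ell/(2m)$. Each time is within $|y|$ of its position at $y=0$. Thus $\log f$ is within $2m|y|\le1/4$ of its limit at $y=0$. The second factor lies in $[1/2,1]$. So the density varies over the cube by a factor of at most $2e^{1/2}<4$. As it integrates to at most 1, it is bounded there by $4(6m/\ell)^k\le4(96m)^k$.

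This proves the claim when every $g_i\le\ell/(6m)$. If some $g_i$ is larger, drop that constraint, since its factor $96mg_i$ exceeds 1. ∎

## E. Proof of Lemma 7

Apply Lemma 6 with $Y=W\cup\{u,v\}$. Let $D$ be the event that $\iota(v)=u$ and that the cells of $u$ and $v$ lie in the same bin at distance at most 1. This event is $\mathcal G$-measurable, has probability at least $q$, and implies $0<x\le3/2$.

Put $j=2|Y|+2\log(2/pq)$, which is at most $10K$. Part (a) gives $\mathbb Q(D,\ m<j)\ge q/2$. On this event, part (b) shows that each of the two spacings next to $t_u$ is at most $2h$ with conditional probability at most $768jh\le1/4$. If both exceed $2h$, then $\chi_W=1$ and $x>2h$. Hence
$$\mathbb Q\big(\iota(v)=u,\ \text{same bin},\ \chi_W=1,\ 2h<x\le\tfrac32\big)\ge q/4 . \tag{4}$$

Now condition on $b$, $\iota$ and all times except $t_v$, and suppose that the first three requirements in (4) hold. By (F1), $x$ has a density with 2-Lipschitz logarithm on an interval whose left endpoint is 0.

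Let $\zeta$ be the conditional probability of $2h<x\le3/2$. The density is at least $2\zeta/3$ somewhere in this range, so it is at least $\frac23e^{-3}\zeta$ throughout $(0,h)$. Since $\int_0^h\psi=2h/\pi$, averaging and (4) give
$$P(W)\ge\frac{2h}\pi\cdot\frac23e^{-3}\cdot\frac q4\ge\frac{qh}{200}.\qquad∎$$

## F. Proof of Theorem 4

Take the bin $(0,1]$, no outside infections, and $r=1/10$. For each part we build two small networks, numbered 0 and 1, with source $s$. A cascade is *complete* if it infects the whole small network. Let $f_i$ be the density of the times on complete cascades in network $i$, let $\gamma_i$ be its integral, and let $Q_i$ be the normalized law.

**A tree that forces an early infection.** Attach to a node a complete binary tree with $k$ edges of rate $r$. Let $G(t)$ be the probability that the tree is fully infected by time 1 when its root is infected at time $t$. Reverse edges in the tree do not affect $G$. Rescaling the delays gives
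$$G(t)=r^k(1-t)^k\int_\Pi e^{-r(1-t)\sum_e\tau_e}\,d\tau,$$
where $\Pi$ is the set of nonnegative delays whose sums along root-to-leaf paths are at most 1. Since $\sum_e\tau_e\le k$ on $\Pi$,
$$(1-t)^k\le G(t)/G(0)\le e^{-kt/2}. \tag{5}$$

Also $G(0)\ge e^{-Ck}$. To see this, require each edge at height $j\ge1$ above the leaves to have delay at most $2^{-j}$. There are at most $2k2^{-j}$ such edges, and each meets its requirement with probability at least $r2^{-j-1}$.

**One-way edges.** Both networks contain the path $s\to v\to y$ and a tree directed away from $y$. Network 0 also has the edge $v\to u$, and network 1 has $y\to u$. All rates are $r$.

On its support, the density of $(t_v,t_y,t_u)$ under $Q_i$ is within constant factors of $G(t_y)/\gamma_i$. By (5),
$$\gamma_i\ge c\int_0^1t(1-t)G(t)\,dt\ge cG(0)/k^2,$$
so this density is at most $Ck^2e^{-kt_y/2}$. Since $t_v<t_y$, it follows that $\mathbb E_{Q_1}t_y\le C/k$ and $Q_0(t_u\le t_y)\le C/k$.

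The ratio of the unnormalized densities is $f_1/f_0=e^{r(t_y-t_v)}\mathbf 1\{t_u>t_y\}$. Hence, for large $k$,
$$\mathrm{KL}(Q_1\|Q_0)\le r\,\mathbb E_{Q_1}t_y-\log Q_0(t_u>t_y)\le C/k .$$
Under $Q_1$, node $y$ always infects $u$. In network 0 these nodes are non-adjacent.

**Symmetric rates.** Both networks are undirected and have the tree attached at $v$. Network 1 has rates $\alpha_{su}=\alpha_{sv}=2r$ and $\alpha_{uv}=r$. Network 0 has $\alpha_{su}=3r$, $\alpha_{sv}=r$ and no edge between $u$ and $v$. Both satisfy Condition 1 with $d=4$.

With $x=t_v-t_u$,
$$\frac{f_1}{f_0}=\frac{6r^2e^{-2rt_u-2rt_v-r|x|}}{3r^2e^{-3rt_u-rt_v}}=2e^{-X},\qquad X=2rx_+ .$$
By (5), $\gamma_i\ge cG(0)/k$, and the density of $(t_u,t_v)$ under either law is at most $Cke^{-kt_v/2}$. Therefore
$$\mathrm{KL}(Q_0\|Q_1)=\mathbb E_{Q_0}X+\log\mathbb E_{Q_0}e^{-X}\le\tfrac12\mathbb E_{Q_0}X^2\le Ck\int_0^1t^3e^{-kt/2}dt\le\frac C{k^3}.$$
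Also $Q_1(t_u<t_v)\le C/k$. When $t_v<t_u$, node $v$ infects $u$ with conditional probability $1/3$. So for large $k$, this transmission occurs in at least a quarter of the complete cascades of network 1.

**The rules.** In either construction, pad the networks to $N$ nodes with isolated nodes, and call one of them $o$. Let the source be $s$ or $o$ with equal probability, and put $\gamma=\min(\gamma_0,\gamma_1)$. In network $i$, record a complete cascade from $s$ with probability $4q\gamma/\gamma_i$, and a cascade from $o$ with probability $(1-4q)\gamma$. Record nothing else.

These rules are forest-blind. They retain a fraction $\gamma/2\ge e^{-C_1k}$ of cascades, for an absolute constant $C_1\ge2$. Choose the largest tree with $C_1k\le\log(1/p)$. If $p_0$ is small enough, then $k$ is large and of order $\log(1/p)$, and the construction fits in $N$ nodes.

The recorded law gives weight $4q$ to $Q_i$ and the remaining weight to a cascade common to both networks. The divergences above are therefore multiplied by $4q$. Network 1 has a $q$-active edge whose endpoints are non-adjacent in network 0, so the estimator distinguishes the networks with both error probabilities at most $\delta$.

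For any test between two laws at Kullback–Leibler divergence $\Delta$, the two error probabilities sum to at least $\frac12e^{-\Delta}$ (Tsybakov, 2009, Chapter 2). Thus $4qn\,\mathrm{KL}\ge\log(1/4\delta)\ge\frac13\log(1/\delta)$. Substituting the two bounds on $\mathrm{KL}$ proves both parts. ∎

## G. Proof of Theorem 8

Fix $(u,v)$. Write $\chi=\chi_\emptyset$ and $D=\{\chi=1,|x|\le h\}$. Statistics without an argument use $W=\emptyset$.

**Step 1: coincidences are rare.** For distinct nodes $y,z\notin\{u,v\}$,
$$\begin{aligned}
\mathbb Q(D)&\le CKh, &\mathbb Q(D,\ |t_z-t_u|\le2h)&\le CK^2h^2,\\
\mathbb Q(D,\ |t_z-t_v|\le g)&\le CK^2hg,\qquad &\mathbb Q(D,\ |t_z-t_v|\le g,\ |t_y-t_v|\le g)&\le CK^3hg^2 .
\end{aligned}\tag{6}$$

To prove this, split each bin into equal pieces with length in $[1/16,1/8]$. Merge consecutive pieces in pairs, starting once from the first piece and once from the second. This gives two partitions into cells. In each event, the times involved lie in a subinterval of a bin of length $4h$, so they share a cell in one of the partitions.

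Apply Lemma 6 to each partition, with $Y$ the set of nodes involved. Their order is $\mathcal G$-measurable. Each gap between consecutive times of $Y$ contains a spacing, which is at most $4h$. In the third event, one of these spacings lies between $t_v$ and $t_z$ and is at most $g$. In the fourth, two lie within the span of $t_v,t_y,t_z$ and are at most $2g$. Part (a) gives $\mathbb Em^k\le CK^k$ for $k\le3$, and part (b) now gives (6).

**Step 2: jumps.** By (6), replacing $W=\emptyset$ by $W=\mathcal N'$ changes $A$ and each $A_z$ by at most $CdK^2h^2$. Also $hP\le CKh^2$. Since $dK^2h^2=400c_0\eta$, we can choose $c_0$ so that each error $CdK^2h^2$ in this proof is at most $\eta/100$. Lemmas 5 and 7 then give the following.

- If $u\to v$ is not an edge, then $A\le\eta/100$.
- If $u,v$ are non-adjacent, then $A^*\le\eta/100$.
- If $u\to v$ is one-way and $q$-active, and $w$ is forest-blind, then $A\ge aP_0/4-\eta/100=0.49\eta$.

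**Step 3: corners.** Assume the exponential model. Given $b$ and the other times, the density $\rho$ of $t_v$ satisfies $\rho'=\theta\rho$ between consecutive times of $\mathcal N(v)$. Consequently
$$\mathbb E[\partial F+\theta F]=0 \tag{7}$$
whenever $F$ is a uniformly Lipschitz function of $t_v$ that vanishes outside $D$ and at all those times.

Let $\nu$ be the number of $y\in\mathcal N'$ with $|t_y-t_v|\le g$. First take $F=\chi\psi\prod_{y\in\mathcal N'}(1-\kappa_y)$. When $\nu\le1$, the product equals $1-\sum_y\kappa_y$. Since $g\le h$, almost surely
$$\Big|\partial F-\chi\psi'+\sum_{y\in\mathcal N'}\chi\,\partial(\psi\kappa_y)\Big|\le\frac{C\nu(\nu-1)}g\mathbf 1_D,\qquad|F-\chi\psi|\le\nu\mathbf 1_D .$$
By (6), both bounds have expectation at most $Cd^2K^3hg=CdK^2h^2$.

Put $M^\circ=M-\sum_{y\in\mathcal N'}M_y$. Equation (7) shows that $M^\circ$ equals $-\mathbb E\chi\psi\theta$ up to an error of this size. Identity (3) holds for $W=\emptyset$ up to an error $CK^2h^2$, by the second bound in (6). Hence
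$$|M^\circ-\beta_uP/2|\le2A^*+\eta/100 . \tag{8}$$

Next let $z\notin\mathcal N(v)\cup\{u,v\}$, and apply (7) to $F\kappa_z$. Its derivative differs from $\chi\,\partial(\psi\kappa_z)$ by at most $C\nu/g$, and only on $D\cap\{|t_z-t_v|\le g\}$. Thus
$$|M_z|\le CdK^3hg+CK^2hg\le CK^2h^2\le\frac\eta{100d}. \tag{9}$$

**Step 4: sampling.** The summands of $\hat M$, $\hat A$ and $\hat A_z$ are bounded by $C/h$, with second moments at most $CK/h$. Those of $\hat M_z$ are bounded by $C/g$, with second moments at most $CK^2h/g=CdK^3$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all means of the first kind are accurate to $\eta/100$, and all means of the second kind to $\eta/(100d)$, provided that
$$n\ge C\Big(\frac K{h\eta^2}+\frac{d^3K^3}{\eta^2}+\frac d{g\eta}\Big)\log\frac N\delta .$$
Since $d\le1/a$, the assumed sample size is enough.

The claims about arrows now follow from Step 2. For pairs, (9) shows that soft-thresholding removes every non-neighbor of $v$. Each of the at most $d$ neighbors contributes an error of at most $3\eta/(100d)$, so $|\tilde M-M^\circ|\le0.04\eta$.

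If $u,v$ are non-adjacent, then (8) and Step 2 give $|\tilde M|+2\hat A^*\le0.11\eta$, and the pair is not reported. If $u\to v$ is $q$-active, then Lemma 7 gives $\beta_uP/2\ge\eta$. By (8), $|\tilde M|+2\hat A^*\ge0.93\eta$, and the pair is reported.

The algorithm computes $O(N^3)$ sample means, each in time $O(n)$. ∎
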